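# Minimax Rates for the Locally Stationary Wavelet Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the exact rates at which the loadings and common components of the locally stationary wavelet factor model of Lafontaine (2022) can be estimated. No relation is imposed between the number of series $N$ and the sample size $T$. For Lipschitz spectra, the rate for the loadings is $N^{-1}+T^{-1/3}$. The factors have to be deconvolved, so the rate for the common components depends on the number $p$ of vanishing moments of the wavelet. When a finer scale also carries factors, it is $N^{-1/(8p)}+T^{-1/(4p+2)}$. We construct estimators for every case and prove matching lower bounds, with no logarithmic gap.

## 1 Introduction

Large panels of time series are often driven by a few common shocks, whose influence may change over time and differ between frequencies. Approximate factor models (Chamberlain & Rothschild, 1983; Bai, 2003) describe the stationary case, for which Zhang, Barigozzi and Cho (2026) give finite-sample bounds. Motta, Hafner and von Sachs (2011) and Su and Wang (2017) let the loadings vary smoothly. Dynamic factor models have been extended to local stationarity (Eichler, Motta & von Sachs, 2011; Barigozzi, Hallin, Soccorsi & von Sachs, 2021) and to long memory (Wen & Hurvich, 2026).

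The closest work is Lafontaine (2022), who places a factor structure on the amplitudes of a locally stationary wavelet process (Nason, von Sachs & Kroisandt, 2000; Park, Eckley & Ombao, 2014). For $N=O(T^\nu)$ with $\nu<1$, his Theorems 3–5 state the rate $T^{-(1-\nu)/3}$ for the loadings, factors and common components at a fixed scale. He leaves two problems open: the restriction on $N$, and the identification of factors from redundant wavelet coefficients.

We solve both problems. Call a scale *active* if it carries pervasive factors, and let $j=1$ denote the finest scale. For spectra that are Hölder of order $\beta\in(0,1]$, the minimax rates are as follows.

| Target | Minimax rate |
|---|---|
| Loadings, any active scale | $N^{-1}+T^{-\beta/(2\beta+1)}$ |
| Common component, $j=1$ | $N^{-1/(4p+2)}+T^{-\beta/(2\beta+1)}$ |
| Common component, $j\ge2$ the finest active scale | $N^{-1/(8p)}+T^{-\beta/(2\beta+1)}$ |
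| Common component, any other active scale | $N^{-1/(8p)}+T^{-\beta/(2\beta+4p)}$ |

The factors are recovered at the same rates as the common components. These rates improve on the earlier ones for large $\nu$, and show that the earlier ones cannot hold for small $\nu$.

The first line has the form familiar from static models. The other three are the main contribution. Each factor reaches the data through a filter that vanishes at certain frequencies, and near some of these frequencies it is masked by finer scales with unknown, drifting loadings. We know of no earlier minimax theory for this situation.

Three ideas are borrowed. The multiplicity of Fourier zeros is known to affect rates in density deconvolution (Belomestny & Goldenshluger, 2021; Goldenshluger & Kim, 2021). Sources can be separated unusually accurately where one of them is silent (Pham & Cardoso, 2001). A rough projection can replace accurately estimated loadings (Fan & Liao, 2022).

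Sections 2 and 3 present the process and the model. Section 4 defines the estimators, Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

**Notations.** The symbol $\|\cdot\|$ is the Euclidean, $\ell^2$ or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mu_i$ and $\sigma_i$ for the $i$-th largest eigenvalue and singular value, and $B^+$ for the pseudoinverse. A filter $f$ has transfer function $\tilde f(\omega)=\sum_tf(t)e^{-\mathrm it\omega}$, and $\iota$ is the unit impulse. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters of Section 3.1. Stochastic orders are uniform over the model class as $\min(N,T)\to\infty$.

## 2 Multivariate Locally Stationary Wavelet Process

Let $\psi_1,\psi_2,\dots$ be the discrete Daubechies wavelets with $p\ge1$ vanishing moments, of any phase. The case $p=1$ is the Haar wavelet. The filter $\psi_l$ is supported in $\{0,\dots,(2^l-1)(2p-1)\}$, and (Daubechies, 1992, Chapter 6)

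$$|\tilde\psi_l(\omega)|^2=2^l\,\mathcal H(2^{l-1}\omega+\pi)\prod_{i=0}^{l-2}\mathcal H(2^i\omega),\tag{2.1}$$

where

$$\mathcal H(\omega)=\cos^{2p}(\omega/2)\,\mathcal D(\sin^2(\omega/2)),\qquad \mathcal D(y)=\sum_{i=0}^{p-1}\binom{p-1+i}{i}y^i.$$

Put $s_i=s_i(\omega)=|\sin(2^{i-1}\omega)|$. Since $|\cos(2^{i-1}\omega)|=s_{i+1}/(2s_i)$, we have $s_{i+1}\le2s_i$, and the cosines in (2.1) telescope:

$$|\tilde\psi_l|^2=2^l\Big(\frac{s_{l-1}^2}{2^{l-1}s_0}\Big)^{2p}\mathcal D(1)^l\,\Theta_l,\qquad 
\Theta_l=\frac{\mathcal D(1-s_{l-1}^2)\prod_{i=0}^{l-2}\mathcal D(s_i^2)}{\mathcal D(1)^l}.\tag{2.2}$$

The trigonometric polynomial $\Theta_l$ takes values in $[\mathcal D(1)^{-l},1]$. So $\tilde\psi_l$ has a zero of order $p$ at the origin, and zeros of order $2p$ at the other multiples of $2\pi/2^{l-1}$ in $(-\pi,\pi]$.

With $T=2^J$, we observe the $N$-vectors

$$X_t=\sum_{j=1}^J\sum_{k\in\mathbb Z}a_{j,k}\,\psi_j(t-k),\qquad a_{j,k}=W_j(k/T)\,\xi_{j,k},\qquad t=0,\dots,T-1.\tag{2.3}$$

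The coordinates of all the increments $\xi_{j,k}$ are centred and orthonormal. The cross-evolutionary wavelet spectrum (CEWS) is $S_j(z)=W_j(z)W_j(z)'$, for $z\in\mathbb R$.

**Remark.** Lafontaine labels scales by negative integers and keeps only $0\le k<T$ in (2.3). At interior dates, our upper bounds hold unchanged under that convention.

## 3 Wavelet Factor Model

The amplitudes have the factor structure

$$a_{j,k}=C_{j,k}+\varepsilon_{j,k},\qquad C_{j,k}=\Lambda_j(k/T)F_k,\qquad F_k\in\mathbb R^K.\tag{3.1}$$

### 3.1 Assumptions of the model

Fix $p$, $\beta\in(0,1]$, $\kappa\ge4$, an integer $J_0$, and integers $K_1,\dots,K_{J_0}\ge0$ with sum $K\ge1$. The set of active scales is $\mathcal A=\{j\le J_0:K_j>0\}$, and $j_1=\min\mathcal A$.

**F (Factors).** $F_k$ is centred, has identity covariance, and is uncorrelated with all errors.

**L (Loadings).** For $j\in\mathcal A$, the matrix $\Lambda_j(z)\Lambda_j(z)'$ has rank $K_j$, with nonzero eigenvalues in $[N/\kappa,\kappa N]$. For $j\notin\mathcal A$, $\|\Lambda_j(z)\|^2\le\kappa$.

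**E (Errors).** $\|\operatorname{Var}\varepsilon_{j,k}\|\le\kappa$ for all $j,k$.

**H (Smoothness).** For $j\in\mathcal A$, $\|S_j(z)-S_j(z')\|\le\kappa N|z-z'|^\beta$.

**Q (Fourth moments).** For every finite vector $\xi$ of distinct increment coordinates and every matrix $B$, $\operatorname{Var}(\xi'B\xi)\le\kappa\|B\|_F^2$.

For $j\in\mathcal A$, let the columns of $U_j(z)$ be an orthonormal basis of the range of $\Lambda_j(z)$. Let $U(z)=[U_j(z)]_{j\in\mathcal A}$, an $N\times K$ matrix.

**X (Separation of scales).** $\sigma_K(U(z))\ge1/\kappa$.

We write $\mathcal M$ for the class of models satisfying all six assumptions. Assumptions F, L and E give

$$S_j(k/T)=\Lambda_j(k/T)\Lambda_j(k/T)'+\operatorname{Var}\varepsilon_{j,k},\qquad \operatorname{tr}S_j(k/T)\lesssim N.\tag{3.2}$$

Assumption H holds with $\beta=1$ when the entries of the spectrum share a Lipschitz constant. Assumption X replaces Lafontaine's near-orthogonality condition D2 by linear independence. We do not need bounded loadings, distinct eigenvalues, or summability of the error variances over scales. In particular, the idiosyncratic part may have long memory.

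The model itself limits the number of active scales. Amplitudes are uncorrelated across scales, so at every date

$$\|\Lambda_j\Lambda_l'\|=\|\operatorname{Cov}(\varepsilon_{j,k},\varepsilon_{l,k})\|\le\kappa\qquad(j\ne l).\tag{3.3}$$

Among scales with $\|\Lambda_j\|^2>K\kappa$, the leading right singular vectors therefore have inner products below $1/K$ in modulus. Any $K+1$ of them would be linearly independent in $\mathbb R^K$, so there are at most $K$ such scales.

Assumption Q is of a type used in random matrix theory (Bai & Zhou, 2008). It holds whenever the increments are linear in independent standardized variables with bounded fourth moments. It replaces Lafontaine's coordinatewise and qualitative moment conditions, which do not suffice. For example, let $K=1$, let $\Lambda_j$ be a vector of signs, and let $\varepsilon_{j,k}=\theta G_k$, where $\theta$ is a uniform sign vector drawn once and $F,G$ are independent Gaussian white noises. The errors are orthonormal with bounded fourth moments, yet the data cannot distinguish $\Lambda_j$ from $\theta$.

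### 3.2 Identification

From now on we fix a date $k$ and omit the argument $k/T$. Define

$$\Lambda_j^\circ=\sqrt N\,U_j,\qquad F_{j,k}^\circ=N^{-1/2}U_j'\Lambda_jF_k,\qquad\text{so that } C_{j,k}=\Lambda_j^\circ F_{j,k}^\circ.$$

Stacking the $F^\circ_{j,k}$ over $\mathcal A$ gives $RF_k$ for a deterministic $K\times K$ matrix $R$. The diagonal blocks of $RR'$ have eigenvalues in $[1/\kappa,\kappa]$, and by (3.3) the other blocks are $O(1/N)$. Recovering the $F^\circ_{j,k}$ thus recovers $F_k$ up to a well-conditioned matrix.

## 4 Estimation

### 4.1 Cross-Evolutionary Wavelet Spectrum

For $l\le J_0$, let $d_{l,t}=\sum_uX_u\psi_l(u-t)$. Among the dates at which these coefficients can be computed from the sample, let $I_k$ be the $M$ closest to $k$. Let $A$ be the $J_0\times J_0$ matrix with entries

$$A_{jl}=\frac1{2\pi}\int_{-\pi}^\pi|\tilde\psi_j|^2|\tilde\psi_l|^2\,d\omega.$$

It is invertible, being the Gram matrix of trigonometric polynomials of distinct degrees. Set

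$$\hat S_j=\sum_{l=1}^{J_0}(A^{-1})_{jl}\,\frac1M\sum_{t\in I_k}d_{l,t}d_{l,t}'.\tag{4.1}$$

This is the corrected periodogram of Nason et al. (2000) and Park et al. (2014), with the correction limited to $J_0$ scales.

### 4.2 Wavelet Factor Model

Let $\hat U_j$ hold orthonormal eigenvectors for the $K_j$ largest eigenvalues of $\hat S_j$. The estimated loadings are $\hat\Lambda_j=\sqrt N\,\hat U_j$.

The factors cannot be read off the wavelet coefficients. With one Haar factor at scale 1 and constant loadings, the common part of $d_{1,k}$ is $\Lambda_1(F_k-\frac12F_{k-1}-\frac12F_{k+1})$, however large $N$ is. We therefore invert the wavelet filter.

Fix $j\in\mathcal A$ and define

$$q_j=\begin{cases}2p+1,&j=1,\\4p,&j\ge2,\end{cases}\qquad
\gamma_j=\begin{cases}2\beta/(2\beta+1),&j=j_1,\\ \beta/(\beta+2p),&j>j_1,\end{cases}\qquad
m=\big\lfloor\min(N^{1/q_j},T^{\gamma_j})\big\rfloor.\tag{4.2}$$

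With the Fejér kernel $\Phi_m(\omega)=\big(\frac{\sin(m\omega/2)}{m\sin(\omega/2)}\big)^2$, define filters $g$ and $h_{i,m}$, for $1\le i\le J_0$, by

$$\tilde g(\omega)=\frac{\big(1-\Phi_m(2^{j-1}\omega)\big)^{2p}\big(1-(1-\Theta_j(\omega))^m\big)}{\tilde\psi_j(\omega)},\qquad 
\tilde h_{i,m}(\omega)=\sqrt m\,s_0^{2p}\,\Phi_m(2^i\omega)^{2p}.\tag{4.3}$$

The filter $g$ inverts $\psi_j$ away from the zeros of $\tilde\psi_j$. The filter $h_{i,m}$ selects frequencies at which all scales coarser than $i$ vanish.

**Step 1: reduce the dimension.** Let $w=\lfloor T/J\rfloor$. Let $n=1$ if $p=1$, and $n=\lfloor T/J^2\rfloor$ otherwise. Put

$$Z=h_{J_0,n}*X,\qquad\hat\Gamma=\frac1{Nw}\sum_{t=k+w+1}^{k+2w}Z_tZ_t'.$$

Let $\hat\Omega$ hold the $K$ leading orthonormal eigenvectors of $\hat\Gamma$. The window lies away from $k$ to limit the dependence between $\hat\Omega$ and the noise that $g$ amplifies.

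**Step 2: locate the finer scales.** Let $K_<=\sum_{l<j}K_l$. If $j>j_1$, put

$$Y_r=N^{-1/2}(h_{j-1,m}*X)_{k-rm},\qquad r=1,\dots,J.$$

Let $\hat\Upsilon$ hold the $K_<$ leading left singular vectors of the $K\times J$ matrix $[2^{-r/2}\hat\Omega'Y_r]_{r\le J}$. If $j=j_1$, then $\hat\Upsilon$ is empty.

**Step 3: deconvolve and separate.** Form the $K\times K$ matrix $\hat B=[\hat\Upsilon,\ (\hat\Omega'\hat U_l)_{l\in\mathcal A,\,l\ge j}]$ and set

$$\hat F_{j,k}=\Big[N^{-1/2}\hat B^{-1}\hat\Omega'(g*X)_k\Big]_j,\qquad\hat C_{j,k}=\hat\Lambda_j\hat F_{j,k}.\tag{4.4}$$

Here $[\cdot]_j$ selects the $K_j$ coordinates that correspond to $\hat U_j$. If $\hat B$ is singular, set $\hat F_{j,k}=0$.

## 5 Asymptotic theory

Write

$$\delta=N^{-1}+T^{-\beta/(2\beta+1)},\qquad\rho_j=N^{-1/(2q_j)}+T^{-\gamma_j/2}.$$

These are the rates tabulated in the Introduction. They satisfy $\delta\lesssim\rho_j\asymp m^{-1/2}$.

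**Theorem 1.** *Under F, L, E, H and Q, for large $T$ and all $j\le J_0$, $0\le k<T$ and $1\le M\le T/2$,*

$$N^{-2}\,\mathrm E\|\hat S_j-S_j\|^2\lesssim M^{-1}+(M/T)^{2\beta}+N^{-2}.$$

*Proof.* See Appendix C. □

The variance term does not grow with $N$. From now on we take $M=\lceil T^{2\beta/(2\beta+1)}\rceil$.

**Theorem 2.** *Under the same assumptions, for $j\in\mathcal A$ and $0\le k<T$, there is a random orthogonal matrix $O_j$ such that*

$$N^{-1/2}\|\hat\Lambda_j-\Lambda_j^\circ O_j\|_F=O_p(\delta).$$

*For each $j\le J_0$, with probability tending to one, exactly $K_j$ eigenvalues of $\hat S_j$ exceed $N\sqrt\delta$.*

*Proof.* See Appendix C. □

The active scales and their ranks therefore need not be known. The next two theorems are the main results.

**Theorem 3.** *Fix $\epsilon>0$ and let $\epsilon T\le k\le(1-\epsilon)T$. Uniformly over $\mathcal M$, for every $j\in\mathcal A$ and with $O_j$ as in Theorem 2,*

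$$\|\hat F_{j,k}-O_j'F_{j,k}^\circ\|=O_p(\rho_j),\qquad N^{-1/2}\|\hat C_{j,k}-C_{j,k}\|=O_p(\rho_j).$$

*Proof.* See Appendix C. □

**Theorem 4.** *There is $c>0$ such that, for all sufficiently large $N$ and $T$, all $j\in\mathcal A$ and $0\le k<T$,*

$$\inf_{\bar\Lambda}\sup_{\mathcal M}\mathbb P\Big(N^{-1/2}\min_O\|\bar\Lambda-\Lambda_j^\circ O\|_F\ge c\,\delta\Big)\ge c,$$

$$\inf_{\bar C}\sup_{\mathcal M}\mathbb P\Big(N^{-1/2}\|\bar C-C_{j,k}\|\ge c\,\rho_j\Big)\ge c.$$

*The infima run over all estimators, and $O$ runs over orthogonal matrices. Both bounds hold already for the Gaussian models in $\mathcal M$.*

*Proof.* See Appendix C. □

The term $N^{-1/(2q_j)}$, and the term $T^{-\gamma_j/2}$ for $j>j_1$, are proved with $\Lambda_j$ known and constant. They are thus lower bounds for the factors themselves. The term $T^{-\gamma_{j_1}/2}$ is shown to be necessary only for the common component.

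**Comparison with Lafontaine (2022).** Take $\beta=1$ and $N\asymp T^\nu$.

- For the loadings, Theorem 2 is strictly faster than $T^{-(1-\nu)/3}$ when $\nu>1/4$. It gives $T^{-1/3}$ for all $\nu\ge1/3$.
- For the factors and common components at scale $j_1$, Theorem 3 is strictly faster when $\nu>2q_{j_1}/(2q_{j_1}+3)$. This threshold is $2/3$ for Haar factors at scale 1.
- Below these thresholds, Theorem 4 shows that no estimator attains $T^{-(1-\nu)/3}$.

The last point is not caused by our weaker conditions. The models behind the $N$-terms are stationary and Gaussian, with bounded loadings and with error covariances whose absolute row sums are summable over scales.

**Remark.** The filter $g$ amplifies the finer scales by up to $m^{2p-1/2}$, so their directions are needed to precision $m^{-2p}$. For Haar wavelets, $\beta=1$ and large $N$, this precision is $T^{-2/3}$, whereas Theorem 2 gives only $T^{-1/3}$. Step 2 attains it inside the $K$-dimensional projected space (Lemma 6).

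## 6 Conclusion

The loadings, factors and common components of the wavelet factor model are consistently estimable along every path $N,T\to\infty$, and we have found the minimax rates for loadings and common components. Additional vanishing moments leave the loading rate unchanged but slow the recovery of factors. Drift in the loadings of a finer scale slows it further.

Our results concern a fixed set of active scales, a known $\beta\le1$ and, for the factors, interior dates. We have not studied finite-sample performance.

## Appendix A Properties of the filters

For any filter $f$, write $f_l=f*\psi_l$. Define $\alpha$ by $4^{p-\alpha}=\mathcal D(1)=\binom{2p-1}{p}$. We have $2\binom{2p-1}{p}\le2^{2p-1}$, with equality only for $p=1$. Hence $\alpha=1$ if $p=1$, and $1<\alpha<p$ otherwise.

The first lemma is a discrete form of the decay estimates in Daubechies (1992, Section 7.1).

**Lemma 1.** *For $l\le J_0$,*

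$$|\tilde\psi_l|\asymp s_{l-1}^{2p}/s_0^p.\tag{A.1}$$

*For $0\le i\le J_0$ and all $l>i$,*

$$|\tilde\psi_l|^2\lesssim(s_i/s_0)^{2p}\,2^l\min\{(2^ls_i)^{2p},(2^ls_i)^{-2\alpha}\},\tag{A.2}$$

*and consequently*

$$\sum_{l>i}|\tilde\psi_l|^2\lesssim s_i^{2p-1}/s_0^{2p}.\tag{A.3}$$

*Proof.* Equation (A.1) follows from (2.2).

For (A.2) with $i=0$, put $x=2^ls_0$. Then $s_{l-1}^2/(2^{l-1}s_0)\le\min(x/2,2/x)$. Consider the product $\prod_{r\le l-2}\mathcal D(s_r^2)$. The factors with $2^rs_0\le1$ are at most $1+C4^rs_0^2$, so their product is bounded. There are at most $\log_2\max(1,x)$ other factors, each at most $4^{p-\alpha}$. The whole product is therefore $\lesssim\max(1,x)^{2(p-\alpha)}$, and (2.2) gives the claim.

For general $i$, (2.1) gives

$$|\tilde\psi_l(\omega)|^2=2^i\,|\tilde\psi_{l-i}(2^i\omega)|^2\prod_{r<i}\mathcal H(2^r\omega).$$

The last product is $\lesssim(s_i/s_0)^{2p}$, and $s_0(2^i\omega)=s_i(\omega)$. This proves (A.2). Summing two geometric series, with $\alpha\ge1$, gives (A.3). □

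**Lemma 2.** *Let $m\ge1$ and $1\le i,j\le J_0$ be arbitrary. The filters $g$ and $h=h_{i,m}$ are real and supported in $[-Cm,Cm]$. They satisfy:*

- *(g1) $\|g_j-\iota\|^2\lesssim m^{-1}$.*
- *(g2) $\|g_l\|^2\lesssim m^{4p-1}$ for $l<j$, and $\|g_l\|\lesssim1$ for $j\le l\le J_0$.*
- *(g3) $\sum_l\|g_l\|^2\lesssim m^{q_j-1}$.*
- *(g4) $\|g_l\|^2\lesssim2^{(1-2\alpha)l}m^{2p+2\alpha-1}$ for $l\ge j$.*
- *(h1) $\|h_l\|\asymp1$ for $l\le i$, and $\|h_l\|^2\lesssim m^{-4p}$ for $i<l\le J_0$.*
- *(h2) $\sum_l\|h_l\|^2\lesssim1$ and $\sup_\omega\sum_l|\tilde h_l|^2\lesssim m$.*
- *(h3) For $l>i$, $\|h_l\|^2\lesssim2^{(1-2\alpha)l}m^{2\alpha-2p}$ and $\sup_\omega|\tilde h_l|^2\lesssim2^{-l}m^{3-2p}$.*

*Proof.* The kernel $\Phi_m$ is a polynomial in $s_0^2$ with constant term 1. It satisfies

$$0\le\Phi_m\le1,\qquad\Phi_m\lesssim(1+ms_0)^{-2},\qquad1-\Phi_m\le2m^2s_0^2.$$

By (2.2), $\tilde g$ is a constant multiple of

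$$\overline{\tilde\psi_j}\;s_0^{2p}\Big(\frac{1-\Phi_m(2^{j-1}\omega)}{s_{j-1}^2}\Big)^{2p}\sum_{r=0}^{m-1}(1-\Theta_j)^r.$$

This is a trigonometric polynomial of degree $O(m)$ with real coefficients. So is $\tilde h$.

For $s$ equal to any $s_i$, we use the following integrals over $[-\pi,\pi]$:

$$\int\min\{1,(ms)^{8p}\}\,s^{-r}\lesssim m^{r-1}\quad(1<r\le8p),\qquad\int\frac{s^r}{(1+ms)^{8p}}\lesssim m^{-r-1}\quad(0\le r\le4p).\tag{A.4}$$

*The filter $g$.* We have $|1-\tilde g_j|\le2p\,\Phi_m(2^{j-1}\omega)+(1-\mathcal D(1)^{-j})^m$. Squaring and integrating gives (g1).

Next, $|\tilde g|\le1/|\tilde\psi_j|$. With $s=s_{j-1}$, (A.1) also gives

$$|\tilde g|^2\lesssim\min\{1,(ms)^{8p}\}\,s_0^{2p}s^{-4p}.$$

For $l<j$, the function $\tilde\psi_l$ is bounded, and the first integral in (A.4) with $r=4p$ applies. For $j\le l\le J_0$, (A.1) gives $|\tilde\psi_l|\lesssim|\tilde\psi_j|$. This proves (g2).

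By (A.3) at index $j-1$ and (A.4) with $r=2p+1$, we get $\sum_{l\ge j}\|g_l\|^2\lesssim m^{2p}$. Together with (g2), this gives (g3). In the same way, (A.2) and $r=2p+2\alpha$ give (g4).

*The filter $h$.* With $s=s_i$, we have $|\tilde h|^2\lesssim m\,s_0^{4p}(1+ms)^{-8p}$. The upper bounds in (h1) follow from (A.1) and the second integral in (A.4), with $r=0$ and $r=4p$. Adding (A.3) gives (h2).

At $\omega=2\pi2^{-i}$, neither $s_0$ nor any $\tilde\psi_l$ with $l\le i$ vanishes. Also $\Phi_m(2^i\omega)\ge1/2$ on an interval of length $c/m$ around this point. This gives the lower bound in (h1).

Finally, for $l>i$ and $a\in\{1,\alpha\}$, (A.2) yields

$$|\tilde h_l|^2\lesssim m\,2^{(1-2a)l}s^{2p-2a}(1+ms)^{-8p}.$$

Integrating with $a=\alpha$ and maximizing with $a=1$ gives (h3). □

## Appendix B Technical Lemmas

We use the following case of Yu, Wang and Samworth (2015, Theorem 2). Let $\Sigma\succeq0$ have rank $r$, and let $\hat\Sigma$ be symmetric. Let $V$ and $\hat V$ hold their $r$ leading orthonormal eigenvectors. Then, for some orthogonal $O$,

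$$\|\hat V-VO\|_F\le2^{3/2}\sqrt r\,\|\hat\Sigma-\Sigma\|/\mu_r(\Sigma).\tag{B.1}$$

**Lemma 3.** *Assume Q. Let $V$ and finitely many $Z_t$ be $N$-vectors, each linear in finitely many increments. Then*

$$\mathrm E\Big\|\sum_t(Z_tZ_t'-\mathrm EZ_tZ_t')\Big\|_F^2\le\kappa\sum_{t,u}(\mathrm EZ_t'Z_u)^2,\qquad\operatorname{Var}(Z_t'V)\le\kappa\,\mathrm E\|Z_t\|^2\,\|\operatorname{Var}V\|.$$

*Proof.* Write the $a$-th coordinate of $Z_t$ as $b_{ta}'\xi$. By Q, entry $(a,a')$ of the sum has variance at most

$$\kappa\Big\|\sum_tb_{ta}b_{ta'}'\Big\|_F^2=\kappa\sum_{t,u}(b_{ta}'b_{ua})(b_{ta'}'b_{ua'}).$$

Summing over $a,a'$ gives the first bound. For the second, write $Z_t=B_1\xi$ and $V=B_2\xi$, and note that $\|B_1'B_2\|_F^2=\operatorname{tr}(\operatorname{Var}Z_t\operatorname{Var}V)$. □

**Lemma 4.** *Assume F, L, E, H and Q, and let $n,w\ge1$ be arbitrary. Let $f$ be supported in $[-Cw,Cw]$, with $\sum_l\|f_l\|^2\lesssim1$ and $\sup_\omega\sum_l|\tilde f_l|^2\lesssim n$. Let $Z=f*X$, and let $I$ consist of $w$ dates within distance $Cw$ of $k$. Then*

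$$\mathrm E\Big\|\frac1{Nw}\sum_{t\in I}Z_tZ_t'-\frac1N\sum_{l\in\mathcal A}\|f_l\|^2\Lambda_l\Lambda_l'\Big\|^2\lesssim\frac nw+\Big(\frac wT\Big)^{2\beta}+\frac1{N^2}.$$

*Proof.* We have $\mathrm EZ_tZ_t'=\sum_{l,u}f_l(t-u)^2S_l(u/T)$. The inactive scales contribute $O(1)$ in operator norm. For active $l$, only dates with $|u-k|\lesssim w$ occur, and there $\|S_l(u/T)-\Lambda_l\Lambda_l'\|\lesssim N(w/T)^\beta+1$. This bounds the bias.

Let $\Xi=(\mathrm EZ_t'Z_u)_{t,u\in I}\succeq0$. By (3.2), $\operatorname{tr}\Xi\lesssim Nw$. By Parseval's identity,

$$v'\Xi v=\sum_{l,u}\operatorname{tr}S_l(u/T)\Big(\sum_tv_tf_l(t-u)\Big)^2\lesssim Nn\|v\|^2.$$

Thus $\|\Xi\|_F^2\le\|\Xi\|\operatorname{tr}\Xi\lesssim N^2nw$, and Lemma 3 bounds the variance. □

For the rest of this appendix we work in the setting of Theorem 3, with $m,n,w$ as in Section 4.2. If $j>j_1$, write $h=h_{j-1,m}$.

Let $P_l=U_lU_l'$ for $l\in\mathcal A$, and $P_l=0$ otherwise. These projections are frozen at date $k$. Put

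$$e_{l,u}=(I-P_l)a_{l,u},\qquad V_0=\sum_l(g_l*e_l)_k,\qquad V_r=\sum_l(h_l*e_l)_{k-rm}\quad(1\le r\le J).$$

The vectors $V_r$ with $r\ge1$ are used only when $j>j_1$.

**Lemma 5.** *With probability tending to one, $\sigma_K(\hat\Omega'U)\ge1/(2\kappa)$. Moreover,*

$$\frac1N\|\hat\Omega'V_0\|^2=O_p(m^{-1}),\qquad\frac1N\sum_{r=1}^J2^{-r}\|\hat\Omega'V_r\|^2=O_p(m^{-4p}).$$

*Proof.* Let $f=h_{J_0,n}$ and $\Gamma=N^{-1}\sum_{l\in\mathcal A}\|f_l\|^2\Lambda_l\Lambda_l'$. By (h2) and Lemma 4, $\|\hat\Gamma-\Gamma\|=o_p(1)$. The matrix $\Gamma$ has the same range as $U$, and $\Gamma\succeq cUU'$ by (h1) and L. Assumption X and Weyl's inequality give $\mu_K(\hat\Gamma)\ge c$ with probability tending to one. Inequality (B.1) gives $\|(I-\hat\Omega\hat\Omega')U\|=o_p(1)$, which proves the first claim.

For every vector $V$, we have $\|\hat\Omega'V\|^2\le V'\hat\Gamma V/\mu_K(\hat\Gamma)$. Put $\eta_0=m^{-1}$ and $\eta_r=r^2m^{-4p}$ for $r\ge1$. By Markov's inequality, it suffices to prove

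$$\frac1N\mathrm E\,V_r'\hat\Gamma V_r=\frac1{N^2w}\sum_t\Big\{\operatorname{Var}(Z_t'V_r)+(\mathrm EZ_t'V_r)^2\Big\}\lesssim\eta_r.\tag{B.2}$$

Here and below, $t$ ranges over $k+w<t\le k+2w$.

*The variances.* For active $l$, let $\Lambda_*=\Lambda_l(u/T)$. Since $(I-P_l)\Lambda_l=0$,

$$(I-P_l)\Lambda_*=(I-P_l)(\Lambda_*\Lambda_*'-\Lambda_l\Lambda_l')(\Lambda_*\Lambda_*')^+\Lambda_*.$$

By L, E and H, its norm is $\lesssim N^{-1/2}(1+N|(u-k)/T|^\beta)$. Hence, for all $l$,

$$\|\operatorname{Var}e_{l,u}\|\lesssim1+\mathbf 1_{\{l\in\mathcal A\}}N|(u-k)/T|^{2\beta}.$$

The $e_{l,u}$ are uncorrelated, so (g3) gives

$$N^{-1}\|\operatorname{Var}V_0\|\lesssim N^{-1}m^{q_j-1}+(m/T)^{2\beta}\sum_{l\in\mathcal A}\|g_l\|^2.$$

By (4.2), the first term is at most $1/m$. For the second term, use (g2) and (4.2):

- If $j=j_1$, the sum is $O(1)$ and $(m/T)^{2\beta}\le1/m$.
- If $j>j_1$, the sum is $O(m^{4p-1})$ and $(m/T)^{2\beta}\le m^{-4p}$.

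So $N^{-1}\|\operatorname{Var}V_0\|\lesssim\eta_0$. For $r\ge1$, (h2) similarly gives $N^{-1}\|\operatorname{Var}V_r\|\lesssim N^{-1}+(rm/T)^{2\beta}\lesssim\eta_r$. Since $\mathrm E\|Z_t\|^2\lesssim N$, Lemma 3 bounds the variance part of (B.2).

*The means.* Let $\phi=g$ if $r=0$, and $\phi=h$ otherwise. Then

$$\mathrm EZ_t'V_r=\sum_l\sum_uf_l(t-u)\,\phi_l(k-rm-u)\,\tau_{l,u},\qquad0\le\tau_{l,u}=\operatorname{tr}\big((I-P_l)S_l(u/T)\big)\lesssim N.$$

The dates $t$ and $k-rm$ are at least $w$ apart, while $n+m=o(w)$. The two supports can therefore meet only if $2^l\ge cw$, and for large $T$ such scales exceed $J_0$. For these scales, (g4) and (h3) give

$$\sup_\omega|\tilde f_l|^2\lesssim2^{-l}n^{3-2p},\qquad\|\phi_l\|^2\lesssim2^{(1-2\alpha)l}m^{2p+2\alpha}\eta_r.$$

As a sequence in $t$, the $l$-th term is a convolution with $f_l$. Its $\ell^2$ norm is thus $\lesssim N\sup|\tilde f_l|\,\|\phi_l\|$. Summing these norms over $2^l\ge cw$, we obtain

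$$\frac1{N^2w}\sum_t(\mathrm EZ_t'V_r)^2\lesssim\eta_r\cdot\frac{n^{3-2p}\,m^{2p+2\alpha}}{w^{1+2\alpha}}.$$

Recall that $m\le T^{2/3}$ and $J=\log_2T$. For $p=1$, the last fraction is $O(T^{-1/3}J^3)$. For $p\ge2$, it is $O(T^{2-2(p+\alpha)/3}J^C)$, and $p+\alpha>3$. In both cases it tends to zero, which proves (B.2). □

**Lemma 6.** *Let $j>j_1$ and $U_<=[U_l]_{l\in\mathcal A,\,l<j}$. Then*

$$\|(I-\hat\Upsilon\hat\Upsilon')\hat\Omega'U_<\|=O_p(m^{-2p}).$$

*Proof.* Decompose

$$Y_r=\zeta_r+N^{-1/2}\sum_{l\ge j}P_l(h_l*a_l)_{k-rm}+N^{-1/2}V_r,\qquad\zeta_r=N^{-1/2}\sum_{l<j}P_l(h_l*a_l)_{k-rm}.$$

Only active scales enter the middle term, so by (h1) its second moment is $O(m^{-4p})$. Let $\mathbf Y=[2^{-r/2}Y_r]_{r\le J}$ and $\mathbf Y_0=[2^{-r/2}\zeta_r]_{r\le J}$. By Lemma 5,

$$\Delta=\hat\Omega'(\mathbf Y-\mathbf Y_0)\quad\text{satisfies}\quad\|\Delta\|=O_p(m^{-2p}).$$

Each $\zeta_r$ lies in the range of $U_<$. Since $Jm=o(T)$, Assumptions L and H give $P_lS_l(u/T)P_l\succeq cNP_l$ at all dates $u$ involved, once $T$ is large. By (h1), $\operatorname{Var}\zeta_r\succeq cU_<U_<'$ for all $r\le J$.

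The numbers $\mathrm E\zeta_r'\zeta_{r'}$ are bounded, and vanish for $|r-r'|>C$. By Lemma 3, for any $r_0\le J$, the matrix $\sum_{r\le r_0}\zeta_r\zeta_r'$ has mean squared deviation $O(r_0)$. Chebyshev's inequality and X then give

$$\mathbb P\big(\sigma_{K_<}(\mathbf Y_0)^2\ge c\,r_02^{-r_0}\big)\ge1-C/r_0.$$

As $r_0$ can be any large fixed integer, $1/\sigma_{K_<}(\mathbf Y_0)=O_p(1)$.

The matrix $\hat\Omega'\mathbf Y_0$ has rank at most $K_<$. By the definition of $\hat\Upsilon$,

$$\|(I-\hat\Upsilon\hat\Upsilon')\hat\Omega'\mathbf Y\|=\sigma_{K_<+1}(\hat\Omega'\mathbf Y)\le\|\Delta\|.$$

Hence $\|(I-\hat\Upsilon\hat\Upsilon')\hat\Omega'\mathbf Y_0\|\le2\|\Delta\|$. When $\sigma_{K_<}(\mathbf Y_0)>0$, we have $U_<=\mathbf Y_0\mathbf Y_0^+U_<$, and the result follows. □

The last lemma is a conditional form of Le Cam's two-point argument (see Tsybakov, 2009).

**Lemma 7.** *Let $\vartheta$ consist of countably many standard normal variables and finitely many uniform variables on $[-1,1]$, all independent and independent of a $\sigma$-field $\mathcal G$. Suppose the data are a function of $\vartheta$ and of $\mathcal G$-measurable variables, and let $\vartheta_0$ be one coordinate of $\vartheta$.*

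*Let $\Delta$ be $\mathcal G$-measurable and such that replacing $\vartheta$ by $\vartheta+a\Delta$, for any real $a$, leaves the data unchanged. Suppose that $\|\Delta\|\le C$ and $|\Delta_0|\ge\eta$ on an event of $\mathcal G$ with probability at least $1/2$. Then every estimator of $\vartheta_0$ errs by at least $c\eta$ with probability at least $1/8$. The constant $c$ depends only on $C$ and the number of uniform variables.*

*Proof.* Condition on $\mathcal G$, on the given event. The total variation distance between $\vartheta$ and $\vartheta+a\Delta$ is at most $|a|/2$ times the sum of the $\ell^2$ norm of the normal part of $\Delta$ and the $\ell^1$ norm of its uniform part. Choose a constant $a>0$ that makes this at most $1/2$.

Let $\mathcal S$ be the set of values of $\vartheta$ at which the error is below $a\eta/2$. The points $\vartheta$ and $\vartheta+a\Delta$ give the same data, so they cannot both lie in $\mathcal S$. Hence $2\,\mathbb P(\vartheta\in\mathcal S\mid\mathcal G)-1/2\le1$, and the conditional probability of error is at least $1/4$. □

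## Appendix C Main Theorems

### Proof of Theorems 1 and 2

For $l\le J_0$, apply Lemma 4 to $f(t)=\psi_l(-t)$, with $w=M$ and $n=1$. Its hypotheses hold because $|\tilde f|^2\lesssim s_0^{2p}$ by (A.1), and $\sum_{l'}|\tilde\psi_{l'}|^2\lesssim1/s_0$ by (A.3).

Since $\|f_{l'}\|^2=A_{ll'}$ for $l'\le J_0$, multiplying by $A^{-1}$ gives

$$N^{-2}\,\mathrm E\|\hat S_j-\mathbf 1_{\{j\in\mathcal A\}}\Lambda_j\Lambda_j'\|^2\lesssim M^{-1}+(M/T)^{2\beta}+N^{-2}.$$

Theorem 1 follows because $\|S_j-\mathbf 1_{\{j\in\mathcal A\}}\Lambda_j\Lambda_j'\|\le2\kappa$. For the chosen $M$, the right side is $O(\delta^2)$. Theorem 2 then follows from (B.1), Assumption L and Weyl's inequality. □

### Proof of Theorem 3

Let $x$ stack the vectors $x_l=N^{-1/2}U_l'(g_l*a_l)_k$ for $l\in\mathcal A$, and put $B=\hat\Omega'U$. By Lemma 5, $\|B^{-1}\|=O_p(1)$ and

$$y:=N^{-1/2}\hat\Omega'(g*X)_k=Bx+N^{-1/2}\hat\Omega'V_0=Bx+O_p(m^{-1/2}).$$

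We have $\mathrm E\|x_l\|^2\lesssim\|g_l\|^2$. By (g2), $x_l=O_p(m^{2p-1/2})$ for $l<j$, and $x_l=O_p(1)$ for $l\ge j$. By (g1) and Assumption E,

$$x_j-F_{j,k}^\circ=N^{-1/2}U_j'\big\{((g_j-\iota)*a_j)_k+\varepsilon_{j,k}\big\}=O_p(m^{-1/2}).\tag{C.1}$$

With $l$ running over the active scales $l\ge j$, define

$$B_*=\hat B\,\operatorname{diag}\big(\hat\Upsilon'\hat\Omega'U_<,\ (O_l')_l\big)=\big[\hat\Upsilon\hat\Upsilon'\hat\Omega'U_<,\ (\hat\Omega'\hat U_lO_l')_l\big].$$

The first block is absent if $j=j_1$. By Lemma 6, the first block of $B_*-B$ is $O_p(m^{-2p})$. By Theorem 2, the other blocks are $O_p(\delta)$.

Since $m\to\infty$, the matrix $B_*$ is invertible with probability tending to one, and $\|B_*^{-1}\|=O_p(1)$. On that event $\hat B$ is also invertible, and $\hat F_{j,k}=O_j'[B_*^{-1}y]_j$. Now

$$B_*^{-1}y-x=B_*^{-1}\{(B-B_*)x+(y-Bx)\}=O_p\big(m^{-2p}m^{2p-1/2}+\delta+m^{-1/2}\big)=O_p(m^{-1/2}).$$

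Together with (C.1), this proves the bound for the factors. The bound for $\hat C_{j,k}$ follows from Theorem 2, because $F^\circ_{j,k}=O_p(1)$ and $\delta\lesssim m^{-1/2}\asymp\rho_j$. □

### Proof of Theorem 4

It suffices to prove a lower bound for each term of $\delta$ and of $\rho_j$.

For the loadings, we may work with the projection $P_j=U_jU_j'$. Indeed, if $\bar\Lambda$ has error $\eta\le1$ in the loss of the theorem, then $\|\bar\Lambda\bar\Lambda'/N-P_j\|\le3\eta$.

**The base model.** Take disjoint blocks $0,\dots,K$, each of $\lfloor N/(K+1)\rfloor$ series, with normalized indicator vectors $v_0,\dots,v_K$. Assign $K_l$ coordinates of $F$ to each active scale $l$, with coordinate 1 assigned to $j$. Column $i$ of $\Lambda_l$ is $\sqrt Nv_i$ if coordinate $i$ is assigned to $l$, and zero otherwise.

All factors and errors are independent and Gaussian. The error covariance is $I$ at the scales $l\le J_0$ and at the scale used in part (c). At the other scales it is $2^{-l}I$. The amplitudes are independent, so the Cholesky factors $W_l$ of $S_l$ give independent standard normal increments. This model lies in $\mathcal M$.

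Below, $\varphi(x)=\max(0,1-|x|)$.

**(a) The term $N^{-1}$ for the loadings.** Replace column 1 of $\Lambda_j$ by $\sqrt N(v_1+v_0/(4N))$. Replace the error covariance at scale $j$ by the positive definite matrix

$$I-\tfrac14(v_1v_0'+v_0v_1')-\tfrac1{16N}v_0v_0'.$$

The new model lies in $\mathcal M$. The spectrum is unchanged, and so is the law of the data. The two projections $P_j$ differ by at least $c/N$. In one of the two models, any estimator therefore errs by at least $c/(2N)$ with probability at least $1/2$.

**(b) The term $T^{-\beta/(2\beta+1)}$ for both targets.** We use Assouad's method (see Tsybakov, 2009). Let $M=\lceil T^{2\beta/(2\beta+1)}\rceil$ and $\eta=M^{-1/2}/4$, so that $\eta\le(M/T)^\beta/4$. In the base model, replace column 1 of $\Lambda_j(u/T)$ by

$$\lambda_u=\sqrt Nv_1+\eta\,\varphi\big((u-k)/M\big)\,\theta.$$

Here $\theta$ has independent uniform signs on block 0 and is zero elsewhere. We have $\|\lambda_u-\lambda_{u'}\|\le\frac14\sqrt N|(u-u')/T|^\beta$, so every value of $\theta$ gives a model in $\mathcal M$.

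Reveal all factors and amplitudes to the estimator. Given the factors, each $\theta_i$ is the sign of the mean of a separate Gaussian vector with identity covariance. That mean has squared norm

$$\eta^2\sum_u\varphi\big((u-k)/M\big)^2(F_u^{(1)})^2,$$

whose expectation is at most $1/16$. With probability at least $1/2$, this squared norm is at most 1 and $|F_k^{(1)}|\ge1/2$.

On this event, any guess of $\theta_i$ is wrong with conditional probability at least $\mathbb P(\mathcal N(0,1)>1)>1/7$. Hence at least a fraction $1/14$ of the guesses are wrong, with conditional probability at least $1/14$.

On block 0, the coordinates of $C_{j,k}$ are $\eta\theta_iF_k^{(1)}$, and those of $P_jv_1$ are $\eta\theta_i\sqrt N/\|\lambda_k\|^2$. Use the signs of the corresponding estimated coordinates to guess $\theta$. It follows that the errors in $N^{-1/2}C_{j,k}$ and in $P_j$ are each at least $c\eta$ with probability at least $1/28$.

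**(c) The term $N^{-1/(2q_j)}$.** In parts (c) and (d), $F_k^{(1)}=N^{-1/2}v_1'C_{j,k}$. It therefore suffices to bound the error in $F_k^{(1)}$ from below.

Use the base model, and in this part put $m=N^{1/q_j}$. We choose a scale $l$ and a symmetric set $\mathcal B\subset[-\pi,\pi]$ of measure $\asymp1/m$ such that

$$\sqrt N\,|\tilde\psi_j/\tilde\psi_l|\lesssim1\quad\text{on }\mathcal B.\tag{C.2}$$

- If $j\ge2$, take $l=1$ and $\mathcal B=\{|\omega|\ge\pi-1/m\}$. By (A.1), $|\tilde\psi_j/\tilde\psi_1|\lesssim m^{-2p}=N^{-1/2}$ on $\mathcal B$.
- If $j=1$, we may assume $m\le T^{2/3}$, since otherwise part (b) already gives the bound. Take $l\le J$ with $m\le2^l<2m$, and $\mathcal B=\{\pi/2\le2^{l-1}|\omega|\le\pi\}$. By (2.2), $|\tilde\psi_l|^2\gtrsim m$ and $|\tilde\psi_1|^2\lesssim m^{-2p}$ on $\mathcal B$. This gives (C.2).

Let $\vartheta$ consist of the sequences $F^{(1)}$ and $v_1'\varepsilon_l$. Let $\mathcal G$ be generated by the remaining independent Gaussian components. The data depend on $\vartheta$ only through

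$$\sqrt N\,\psi_j*F^{(1)}+\psi_l*(v_1'\varepsilon_l).$$

Shift the two sequences by the real sequences with transfer functions

$$\sqrt m\,\mathbf 1_{\mathcal B}(\omega)e^{-\mathrm ik\omega}\qquad\text{and}\qquad-\sqrt{Nm}\,(\tilde\psi_j/\tilde\psi_l)(\omega)\,\mathbf 1_{\mathcal B}(\omega)e^{-\mathrm ik\omega}.$$

The data are unchanged. By (C.2), the shift has bounded norm, and it moves $F_k^{(1)}$ by an amount $\asymp m^{-1/2}$. Lemma 7 gives the bound.

**(d) The term $T^{-\beta/(2\beta+4p)}$ for $j>j_1$.** We show that a small drift in the loadings of a finer scale can exactly offset a change in the factor path at scale $j$.

*The models.* Let $l<j$ be active, with coordinate 2 of $F$ assigned to $l$, and write $G=F^{(2)}$. Move the time origin so that $k=0$. In this part, put

$$m=\lceil T^{\beta/(\beta+2p)}\rceil,\qquad\eta=\tfrac14m^{-2p}\le\tfrac14(m/T)^\beta,\qquad\Pi(\lambda)=\Big(\frac{1-\lambda^{2^{j-1}}}{1-\lambda^{2^{l-1}}}\Big)^{2p}.$$

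The zeros of the polynomial $\Pi$ form a set $\mathcal R$ of roots of unity that is closed under conjugation. Each has multiplicity $2p$. Let $D=2p|\mathcal R|$.

For $r\in\{-1,1,2,\dots,D\}$, let $\varphi_r(u)=\varphi(u/m-2r)$. These bumps do not overlap, and all vanish on $[-m,m]$. In the base model, replace column 2 of $\Lambda_l(u/T)$ by

$$\sqrt N\big(v_2+b(u)v_1\big),\qquad b=\eta\sum_r\theta_r\varphi_r,$$

where the $\theta_r$ are independent and uniform on $[-1,1]$. We have $|b|\le1/4$ and $|b(u)-b(u')|\le\frac12|(u-u')/T|^\beta$, so every value of $\theta$ gives a model in $\mathcal M$.

Let $\vartheta=(\theta,F^{(1)})$, and let $\mathcal G$ be generated by the other factors and all errors. The data depend on $\vartheta$ only through

$$\psi_j*F^{(1)}+\psi_l*(bG).\tag{C.3}$$

*A shift that leaves the data unchanged.* Identify sequences with their generating functions in $\lambda$. At $\lambda=e^{-\mathrm i\omega}$, we have $|\Pi|=(s_{j-1}/s_{l-1})^{2p}$. By (A.1), the rational function

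$$\varrho(\lambda)=\Pi(\lambda)\psi_l(\lambda)/\psi_j(\lambda)$$

has neither zeros nor poles on the unit circle. Its Laurent coefficients $\varrho_t$ there are real and decay geometrically in $|t|$.

Let the entries of $\chi(u)\in\mathbb R^{|\mathcal R|}$ form a real basis of the span of the sequences $u\mapsto\lambda^u$, $\lambda\in\mathcal R$. Choose them so that $\chi\chi'$ averages to $I$ over a period. Define

$$Z_r=m^{-1/2}\sum_u\varphi_r(u)\,G_u\,\big((u/m)^a\big)_{0\le a<2p}\otimes\chi(u)\in\mathbb R^D.$$

These vectors are independent and Gaussian. By Riemann summation along residue classes, $\operatorname{Var}Z_r$ converges to the positive definite matrix

$$\Big(\int\varphi(x-2r)^2x^{a+a'}\,dx\Big)_{a,a'}\otimes I.$$

So $[Z_1,\dots,Z_D]$ is almost surely invertible for large $m$, and converges in law to an almost surely invertible matrix. Set

$$\theta_{-1}^*=1,\qquad(\theta_1^*,\dots,\theta_D^*)'=-[Z_1,\dots,Z_D]^{-1}Z_{-1}.$$

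Then $\theta^*$ is $\mathcal G$-measurable and $\|\theta^*\|=O_p(1)$.

Put $y_u=\sum_r\theta_r^*\varphi_r(u)G_u$. The identity $\sum_r\theta_r^*Z_r=0$ says that $\sum_uy_uu^a\lambda^u=0$ for all $\lambda\in\mathcal R$ and $0\le a<2p$. Thus $\Pi$ divides $y$, and the quotient $x=y/\Pi$ is supported in $[-3m,(2D+1)m]$.

Define $\Delta F=-\eta\,\varrho*x$. Then $\psi_j*\Delta F=-\eta\,\psi_l*y$. Shifting $\vartheta$ by any multiple of $(\theta^*,\Delta F)$ therefore leaves (C.3) unchanged.

*The shift has bounded norm.* Write $1/\Pi(\lambda)=\sum_{u\ge0}\pi_u\lambda^u$, with $\pi_u=0$ for $u<0$. By partial fractions,

$$\pi_u=u^{2p-1}\sum_{\lambda\in\mathcal R}\ell_\lambda\lambda^{-u}+O\big((1+u)^{2p-2}\big)\qquad(u\ge0),\tag{C.4}$$

where every $\ell_\lambda$ is nonzero.

We have $x=\sum_r\theta_r^*\,\pi*(\varphi_rG)$. At each of the $O(m)$ dates in $[-3m,(2D+1)m]$, the variable $\pi*(\varphi_rG)$ has variance $O(m^{4p-1})$. Hence $\|x\|=O_p(m^{2p})$, and so $\|\Delta F\|=O_p(1)$.

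*The shift moves the target.* The filter $\pi$ is causal, so only the bump $r=-1$ contributes to $x_t$ for $|t|<m$. Therefore

$$(\varrho*x)_0=\sum_{m<u<3m}\varphi_{-1}(-u)\,G_{-u}\,\pi_u^*+O(e^{-cm})\|x\|,\qquad\pi_u^*=\sum_{|t|<m}\varrho_t\,\pi_{u-t}.$$

By (C.4) and the decay of $\varrho_t$, uniformly for $m<u<3m$,

$$\pi_u^*=u^{2p-1}\sum_{\lambda\in\mathcal R}\ell_\lambda\,\varrho(\lambda)\,\lambda^{-u}+O(m^{2p-2}).$$

The sum over $\mathcal R$ is a fixed periodic sequence in $u$. It is not identically zero, because every $\ell_\lambda\varrho(\lambda)$ is nonzero. The leading term of $(\varrho*x)_0$ is thus centred Gaussian with variance at least $cm^{4p-1}$.

For large $T$, on an event of $\mathcal G$ with probability at least $1/2$, we conclude that

$$\|\theta^*\|+\|\Delta F\|\le C,\qquad|\Delta F_0|\ge c\,m^{-2p}m^{2p-1/2}=c\,m^{-1/2}.$$

By Lemma 7, every estimator of $F_k^{(1)}$ errs by at least $cm^{-1/2}$ with probability at least $1/8$, averaged over $\theta$. The same then holds for some fixed $\theta$. Since $m^{-1/2}\asymp T^{-\beta/(2\beta+4p)}$, the proof is complete. □
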